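# Ising Positional Encodings with Edge Qubits Are Complete Graph Invariants

Claude

*Autonomous unpublished manuscript*

## Abstract

Thabet et al. (2024) proposed positional encodings measured on a layered Ising evolution. They proved that one layer cannot separate strongly regular graphs with equal parameters, and observed numerically that two layers separate two small families. We prove that the same circuit, started from the all-zero state, is complete when every edge also carries a qubit. With polynomially many layers and almost any angles, the total occupation determines the graph up to isomorphism, and one- and two-body correlators determine the orbits of nodes and of ordered pairs. This holds for all connected graphs without nodes of degree two, and for all graphs after adding three virtual nodes. Without any extra qubit, we show that two layers already escape every level of the Weisfeiler–Leman hierarchy, on instances that a single shot separates with high probability.

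## 1 Introduction

A positional encoding (PE) attaches structural features to the nodes or node pairs of a graph before a neural network processes it. Its strength is usually measured against the Weisfeiler–Leman (WL) tests, none of which distinguishes all graphs (Cai et al., 1992). The strongest possible equivariant PE gives two nodes, or two pairs, the same value only when an isomorphism maps one to the other. We call such an encoding *complete*.

Thabet et al. (2024) obtain PEs from qubits that interact along the edges of a graph and are all driven by the same pulses. No qubit is addressed individually, and only expectation values of simple observables are kept. The goal of this work is to show that these restrictions are compatible with completeness.

Sec. 2 reviews earlier work, and Sec. 3 defines the encodings. Sec. 4 states the results, which are proved in Appendix A.

## 2 Related works and contributions

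### 2.1 Quantum encodings and the WL test

Thabet et al. (2024) bound quantum walks by variants of the WL test. For the Ising model they prove the failure of one layer on strongly regular graphs (SRGs) in their Proposition 4.7, and leave open how $k$ layers compare with $k$-WL.

Kasture et al. (2025) separate Cai–Fürer–Immerman (CFI) graphs using a growing number of walkers. Raj et al. (2026) design circuits that match fixed levels of a set-based WL hierarchy. Richer gate sets give more: Mernyei et al. (2022) obtain universality by simulating random node features, and Castro-Silva et al. (2025) solve XOR-SAT with symmetric quantum circuits of polynomial size.

### 2.2 Complete quantum invariants

Gaussian boson sampling statistics (Brádler et al., 2018) and the sorted output distribution of a suitable circuit (Miller & Lee, 2026) are complete invariants. Both consist of exponentially many numbers. Szegedy (2019) conjectured that a single number suffices, namely the energy of a QAOA circuit. Beasley & Montanaro (2026) restate this as an open conjecture for connected graphs.

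The closest result is due to Djellabi & Henry (2026). They show that occupation observables separate orbits when the initial state is Haar-random among the states invariant under $\mathrm{Aut}(G)$. As they point out, this initial state depends on the automorphism group, and their theorem does not cover the all-zero state used in practice. Nor can one simply appeal to controllability, since globally driven systems can have symmetries that do not come from automorphisms (Gargiulo et al., 2026).

### 2.3 Contributions

Our main result, Theorem 4.1, gives completeness from the all-zero state at polynomial depth, with one expectation value per graph, node or pair. The price is one qubit per edge. The same argument proves Szegedy's conjecture on a class of graphs whose isomorphism problem is as hard as the general one (Proposition 4.3). For the original encoding, with one qubit per node, we show that two is the smallest number of layers that no level of WL bounds (Theorem 4.4 and Proposition 4.5).

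## 3 Methods

### 3.1 The graph as a quantum state

All graphs are finite and simple. Place a qubit on each node of an interaction graph $\Gamma$. Write $\sigma^+=|1\rangle\langle0|$, $\sigma^-=|0\rangle\langle 1|$ and $\hat n=\sigma^+\sigma^-$. We use the Hamiltonians and the initial state from the proof of Proposition 4.7 of Thabet et al.:

$$H=\sum_{ab\in E(\Gamma)}\hat n_a\hat n_b+\sum_a\hat n_a,\qquad M=\sum_aY_a .$$

The state with $p$ layers and parameters $\boldsymbol\theta\in\mathbb R^{2p+1}$ is

$$|\psi(\boldsymbol\theta)\rangle=e^{-i\theta_pM}e^{-it_pH}\cdots e^{-i\theta_1M}e^{-it_1H}e^{-i\theta_0M}|\mathbf 0\rangle. \tag{1}$$

The features are the total occupation $\langle N\rangle$, where $N=\sum_a\hat n_a$, the occupations $\langle\hat n_u\rangle$, and the correlators $\langle\sigma_u^+\sigma_v^-\rangle$. The last is a linear combination of the $XX$, $XY$, $YX$ and $YY$ correlators of $u$ and $v$.

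### 3.2 Edge qubits

The original encoding of a graph $G$ takes $\Gamma=G$. The *edge-qubit encoding* takes $\Gamma=S(G)$, the subdivision of $G$. This graph has one qubit for each node and each edge of $G$, and each edge qubit interacts with its two endpoints. Both kinds of qubit receive the same pulses.

We write $G^+$ for $G$ together with three virtual nodes, adjacent to each other and to all nodes of $G$.

## 4 Theory

Throughout, $k$-WL is the test that corresponds to the bijective game with $k+1$ pebbles. In this convention 2-WL cannot separate SRGs with equal parameters.

### 4.1 Completeness at polynomial depth

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $G,G'$ be connected graphs with at most $n$ nodes, at most $m$ edges and no node of degree two. Let $r$ be the number of distinct degrees occurring in them, and let $p\ge c\,rn(n+m)$. For Lebesgue-almost every $\boldsymbol\theta\in\mathbb R^{2p+1}$, the following hold.*

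*(a) $\langle N\rangle_{S(G)}=\langle N\rangle_{S(G')}$ if and only if $G\cong G'$.*

*(b) For nodes $u$ of $G$ and $u'$ of $G'$, we have $\langle \hat n_u\rangle_{S(G)}=\langle \hat n_{u'}\rangle_{S(G')}$ if and only if an isomorphism $G\to G'$ maps $u$ to $u'$.*

*(c) For nodes $u\ne v$ of $G$ and $u'\neq v'$ of $G'$, we have $\langle\sigma_u^+\sigma_v^-\rangle_{S(G)}=\langle\sigma_{u'}^+\sigma_{v'}^-\rangle_{S(G')}$ if and only if an isomorphism $G\to G'$ maps $(u,v)$ to $(u',v')$.*

In particular, $O(nm)$ layers separate all connected SRGs of degree at least three. Virtual nodes remove the hypotheses on the graphs.

**Corollary 4.2.** *For all $n,m$ there is $p=O(n^2(n+m))$ such that, for almost every $\boldsymbol\theta$, the features computed on $S(G^+)$ satisfy (a), (b) and (c) simultaneously for all graphs with at most $n$ nodes and $m$ edges. At most $m+4n+6$ qubits are used.*

This family of encodings is therefore strictly more expressive than $k$-WL for every $k$, and no equivariant encoding separates more graphs, nodes or pairs of distinct nodes.

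The proof views Taylor coefficients of the features as counts of walks on sets of excited qubits. Suitable linear combinations of these walks perform a depth-first search, whose stack is a path stored on the edge qubits.

The argument extends to a pure $ZZ$ interaction. The QAOA energy of $\Gamma$ is, up to an affine normalization, the expectation of $C=\sum_{ab\in E(\Gamma)}Z_aZ_b$ after alternating evolutions under $C$ and $\sum_aX_a$, started from $|+\cdots+\rangle$. Let $\widehat G$ be $S(G)$ with an apex adjacent to all its qubits.

**Proposition 4.3.** *Let $G,G'$ be connected $d$-regular graphs on $n$ nodes, with $d$ odd and $4\mid n$. If $\widehat G$ and $\widehat{G'}$ have equal QAOA energies for all depths and angles, then $G\cong G'$.*

Isomorphism of such graphs is as hard as general graph isomorphism. Indeed, this is known for regular graphs (Booth & Colbourn, 1979), and complementing makes a disconnected graph connected. A Cartesian product with the square or the cube then fixes the parities. By the Sabidussi–Vizing unique factorization theorem, this product preserves non-isomorphism of connected graphs.

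### 4.2 Two layers and their relationship with the WL test

We now return to the original encoding $\Gamma=G$.

**Theorem 4.4.** *For every $k\ge1$ and $0<\varepsilon<1/2$ there are two $k$-WL-equivalent graphs on $O(k^7\varepsilon^{-6})$ nodes, each with a unique node $o$ of maximum degree, and explicit parameters for $p=2$, such that*

$$\langle\hat n_o\rangle\ge1-\varepsilon\ \text{ on one graph},\qquad \langle\hat n_o\rangle\le\varepsilon\ \text{ on the other.}$$

*If the two values are only required to differ, then $O(k)$ nodes suffice.*

One shot thus tells the graphs apart with error at most $\varepsilon$. The last statement shows that determining two-layer occupations can require a WL dimension linear in the number of nodes.

A standard light-cone argument gives the complementary limits.

**Proposition 4.5.**

*(i) For $\Gamma=G$ and $p=1$, all one- and two-body expectations are determined by the 2-WL colors.*

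*(ii) For $\Gamma=G$ and each $p$, there are two graphs that 2-WL separates but color refinement with $p$-layer correlators as pair features (GD-WL) does not.*

*(iii) For every even $n\geq 6$, Theorem 4.1(a) fails for some cubic graphs on $n$ nodes when $p<n/2$.*

For fixed $p\ge2$ and $k\ge2$, the $p$-layer encoding and $k$-WL are therefore incomparable. This settles the comparison left open by Thabet et al.

## 5 Conclusion

With a qubit on every edge, a globally driven Ising circuit of polynomial depth gives complete positional encodings. Three limitations remain.

- We do not prove completeness for $\Gamma=G$ on all graphs, nor Szegedy's conjecture in full.
- Theorem 4.1 concerns exact expectation values. An inverse-polynomial gap at efficiently sampled angles would place graph isomorphism in BQP, and we claim no such gap.
- The feature in Theorem 4.4 can be estimated by classical sampling on those instances. The separation is from WL, not from classical computation.

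## A Theory

### A.1 From expectation values to words

The first step is the usual reordering argument for highest-weight modules, with lengths recorded.

**Lemma A.1.** *Let $H,M$ be Hermitian matrices, and suppose that $H$ has a unique ground state $\Omega$. Write $M=\sum_\omega M_\omega$ with $[H,M_\omega]=\omega M_\omega$. Suppose that an operator $O$ has expectation zero in the state (1), started from $\Omega$, for all parameters with $\theta_p=0$. Then*

$$\langle\Omega|\,w\,O\,w'\,|\Omega\rangle=0$$

*whenever $w,w'$ are products of operators $M_\omega$ with at most $p$ factors in total.*

*Proof.* Fix $L\le p$. Keep $\theta_0,\dots,\theta_{L-1}$ and $t_1,\dots,t_L$, and set the other parameters to zero. Put

$$s_j=t_j+\dots+t_L,\qquad M(s)=e^{-isH}Me^{isH}=\sum_\omega e^{-i\omega s}M_\omega .$$

Up to a phase, the state is $e^{-i\theta_{L-1}M(s_L)}\cdots e^{-i\theta_0M(s_1)}\Omega$. Differentiate the expectation of $O$ once in each retained angle at zero. The $s_j$ vary independently, so comparing coefficients of exponentials gives

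$$\langle\Omega|\operatorname{ad}M_{\omega_1}\cdots\operatorname{ad}M_{\omega_L}(O)|\Omega\rangle=0. \tag{2}$$

Call an iterated commutator of operators $M_\omega$ a *bracket*. Its length is the number of operators in it, which may be one. By the Jacobi identity, (2) still holds when the $M_{\omega_j}$ are replaced by brackets of total length at most $p$.

Each bracket shifts the energy by a definite amount. A lowering bracket kills $\Omega$, and an energy-preserving bracket multiplies $\Omega$ by a scalar. In a product of brackets applied to $\Omega$, we can move a non-raising factor to the right end and remove it. The commutator terms produced on the way have fewer factors and the same total length. Hence $w'\Omega$ is a combination of vectors $a_1\cdots a_j\Omega$, where the $a$'s are raising brackets whose total length is at most that of $w'$. In the same way, $\langle\Omega|w$ is a combination of covectors $\langle\Omega|b_1\cdots b_l$ with lowering brackets.

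We prove $\langle\Omega|wOa_1\cdots a_j|\Omega\rangle=0$ by induction on $j$, for all $w$ and all raising brackets within the length bound. We may replace $w$ by $b_1\cdots b_l$. Since the $b$'s kill $\Omega$, equation (2) gives

$$\langle\Omega|b_1\cdots b_l\,\bigl(\operatorname{ad}a_j\cdots\operatorname{ad}a_1(O)\bigr)|\Omega\rangle=0 .$$

On expansion, one term is $(-1)^j$ times the required quantity. Every other term has fewer than $j$ brackets to the right of $O$, and vanishes by induction. ∎

### A.2 Proof of Theorem 4.1

An isomorphism permutes the qubits, so it gives equality of the corresponding features. For the converse, note that a difference of features is analytic in $\boldsymbol\theta$. It therefore vanishes either identically or only on a null set. As there are finitely many choices of nodes, it suffices to construct the required isomorphism when the difference vanishes identically.

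Let $K=(V,E)$ be the disjoint union of $G$ and $G'$, and take $\Gamma=S(K)$. The state (1) is the tensor product of the states of $S(G)$ and $S(G')$. In the three cases, respectively, the operator

$$O=N_{S(G)}-N_{S(G')},\qquad O=\hat n_u-\hat n_{u'},\qquad O=\sigma_u^+\sigma_v^--\sigma_{u'}^+\sigma_{v'}^-$$

thus has expectation zero for all $\boldsymbol\theta$.

#### A.2.1 Cost of an operator

Put

$$U=\sum_a\sigma_a^+,\qquad D=\sum_a\sigma_a^-,\qquad I=H-N=\sum_{ab\in E(\Gamma)}\hat n_a\hat n_b .$$

An operator has *cost* at most $L$ if it is a linear combination of products of $U$, $D$ and functions of $(N,I)$, where each product has at most $L$ factors equal to $U$ or $D$.

We have $M=i(U-D)$, and exciting a qubit raises $H$ by at least one. So $|\mathbf 0\rangle$ is the unique ground state, and

$$iU=\sum_{\omega>0}M_\omega,\qquad -iD=\sum_{\omega<0}M_\omega.$$

A word in the $M_\omega$ maps $|\mathbf 0\rangle$ into a joint eigenspace of $N$ and $I$, and likewise for $\langle\mathbf 0|$. After expanding $U$ and $D$, the functions of $(N,I)$ therefore act as scalars. Lemma A.1 gives

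$$\langle\mathbf 0|AOB|\mathbf 0\rangle=0\qquad\text{whenever }\operatorname{cost}(A)+\operatorname{cost}(B)\le p. \tag{3}$$

#### A.2.2 Separating node qubits from edge qubits

Let $\mathcal C(A)=[D,[U,A]]$ and $T_{ab}=\sigma_a^+\sigma_b^-+\sigma_a^-\sigma_b^+$. From $[\sigma^\pm,Z]=\pm2\sigma^\pm$ and $[\sigma^-,\sigma^+]=Z$ we get

$$\mathcal C(Z_a)=2Z_a,\qquad \mathcal C(Z_aZ_b)=4(Z_aZ_b-T_{ab}),\qquad \mathcal C(T_{ab})=-2(Z_aZ_b-T_{ab}).$$

Hence $\mathcal C(\mathcal C-6)$ kills constants and $Z_aZ_b$, and multiplies $Z_a$ by $-8$. Since $4\hat n_a\hat n_b=1-Z_a-Z_b+Z_aZ_b$,

$$\mathcal C(\mathcal C-6)(I)=2\sum_a\deg_\Gamma(a)Z_a .$$

It follows that $\Delta=\sum_a\deg_\Gamma(a)\hat n_a$ has cost at most 4. Moreover,

$$(\operatorname{ad}\Delta)^jU=\sum_a\deg_\Gamma(a)^j\sigma_a^+,\qquad(-\operatorname{ad}\Delta)^jD=\sum_a\deg_\Gamma(a)^j\sigma_a^- .$$

The graph $\Gamma$ has at most $r+1$ distinct degrees, and its qubits of degree two are exactly the edge qubits. By polynomial interpolation, the operators

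$$\alpha^\pm=\sum_{w\in V}\sigma_w^\pm,\qquad \beta^\pm=\sum_{e\in E}\sigma_e^\pm$$

have cost at most $4r+1$.

A basis state is a pair $(W,F)$ with $W\subseteq V$ and $F\subseteq E$. On it, $I$ has the value $\sum_{w\in W}\deg_F(w)$. Let $\beta_j^\pm$ be the part of $\beta^\pm$ that changes $I$ by $\pm j$. It adds or removes an edge with exactly $j$ endpoints in $W$, and it satisfies the same cost bound.

#### A.2.3 A walker that marks edges

Write $|w,F\rangle$ for the state $(\{w\},F)$, viewed as a walker at $w$ with a set $F$ of marked edges. The following operators have cost $O(r)$.

| Operator | Definition | Image of $\lvert w,F\rangle$ |
|---|---|---|
| Mark | $\alpha^-\beta_2^+\alpha^+-\beta_1^+$ | $\sum_{ww'\in E\setminus F}\lvert w',F+ww'\rangle$ |
| Unmark | $\alpha^-\beta_2^-\alpha^+-\beta_1^-$ | $\sum_{ww'\in F}\lvert w',F-ww'\rangle$ |
| Walk | $\alpha^-\beta_2^+\beta_2^-\alpha^+-I$ | $\sum_{ww'\in F}\lvert w',F\rangle$ |
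| Jump | $\alpha^-\beta_2^-\beta_2^+\alpha^+-(\Delta-2(N-1)-I)$ | $\sum_{ww'\in E\setminus F}\lvert w',F\rangle$ |

To verify the table, note that $\alpha^+$ creates a second walker $w'\neq w$. As $K$ is simple, $\beta_2^\pm$ can then act only on the edge $ww'$. Finally $\alpha^-$ removes one of the two walkers. Removing $w$ gives the stated image. Removing $w'$ gives exactly the subtracted term. For Jump, this uses that $\Delta-2(N-1)-I$ equals $\deg_K(w)-\deg_F(w)$ on $|w,F\rangle$.

Let $\Pi$ be the projector onto $I=1$, which on these states means $\deg_F(w)=1$.

#### A.2.4 A path as a stack

For a path $P=(v_0,\dots,v_\ell)$ with distinct nodes, let $|P\rangle=|v_\ell,E(P)\rangle$. The operator $\mathrm{Push}=\Pi\,\mathrm{Mark}$ maps $|P\rangle$ to the sum of all extensions of $P$ by one new last node. For $\ell\geq 1$, Unmark deletes the last node.

Define polynomials by $q_0=1$, $q_1(x)=x$ and $q_{j+1}=xq_j-q_{j-1}$. Induction on $j$ gives

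$$q_j(\mathrm{Walk})|P\rangle=|v_{\ell-j},E(P)\rangle\qquad(0\le j\le\ell).$$

In particular, $R_\ell=q_\ell(\mathrm{Walk})$ reverses every path of length $\ell$.

Let $0\le j\le\ell-2$. A walker that jumps from $v_j$ survives $\Pi$ only if it lands on an end of $P$. Writing $[\,\cdot\,]$ for an indicator and $\sim$ for adjacency in $K$, we obtain

$$\Pi\,\mathrm{Jump}\;q_{\ell-j}(\mathrm{Walk})\,|P\rangle=[v_j\sim v_\ell]\,|P\rangle+[j\ge2\text{ and }v_j\sim v_0]\,R_\ell|P\rangle. \tag{4}$$

Once we know whether $v_j\sim v_0$, we can subtract the second term. This tests whether $v_j\sim v_\ell$ and leaves the path unchanged.

#### A.2.5 Counting along a depth-first tree

Let $J$ be a connected graph with at most $n$ nodes and $m$ edges. Fix a root $x$ and a depth-first spanning tree rooted at $x$. Every edge of $J$ then joins a node to one of its ancestors.

Call a homomorphism $\phi:J\to K$ *admissible* if it is injective on every tree path starting at $x$. Its *type* is the set of nodes $z$ of depth at least two with $\phi(z)\sim\phi(x)$.

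Fix a set $\mathcal T$ of nodes of depth at least two. Let $z$ be a node of depth $\ell$, with tree path $x=z_0,\dots,z_\ell=z$. For $0\le j\le \ell-2$, put

$$A_{z,j}=\Pi\,\mathrm{Jump}\;q_{\ell-j}(\mathrm{Walk})-[z_j\in\mathcal T]\,R_\ell .$$

If $\ell\le1$, let $B_z=1$. Otherwise let $B_z$ be the product of the following factors:

- $A_{z,j}$ for each $j\le\ell-2$ with $z_jz\in E(J)$;
- $A_{z,0}$ if $z\in\mathcal T$, and $1-A_{z,0}$ if $z\notin\mathcal T$.

Taking children in any order, define recursively

$$Q_z=\Bigl(\prod_{z'\text{ child of }z}\mathrm{Unmark}\;Q_{z'}\,\mathrm{Push}\Bigr)B_z .$$

**Claim.** *Suppose that $P=(v_0,\dots,v_\ell)$ satisfies $v_j\sim v_0\iff z_j\in\mathcal T$ for $2\le j<\ell$. Then $Q_z|P\rangle$ is a multiple of $|P\rangle$. The coefficient is the number of extensions of $z_j\mapsto v_j$ to the descendants of $z$ such that, at $z$ and at each descendant, the root path is mapped injectively, the edges to ancestors are preserved, and the type agrees with $\mathcal T$.*

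We argue from the leaves upwards. By (4), $B_z$ multiplies $|P\rangle$ by the indicator of the conditions at $z$. If they hold, every path produced by Push satisfies the hypothesis of the claim for a child $z'$. So $\mathrm{Unmark}\,Q_{z'}\,\mathrm{Push}$ multiplies $|P\rangle$ by the number of valid extensions to the subtree of $z'$. No condition links the subtrees of different children, so these numbers multiply. This proves the claim.

Consequently, $Q_x$ multiplies $|w,\emptyset\rangle$ by the number of admissible maps of type $\mathcal T$ with $\phi(x)=w$. It consists of at most $n+m$ tests, each of cost $O(rn)$, and at most $2n$ operators Push and Unmark. Its cost is therefore $O(rn(n+m))$.

#### A.2.6 Inserting the observable

In cases (a) and (b), $O$ is diagonal. Summing $\langle\mathbf 0|\alpha^-Q_xO\alpha^+|\mathbf 0\rangle$ over all $\mathcal T$ and using (3) with $c$ large enough, we get

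$$\sum_{\phi\text{ admissible}}\lambda(\phi)=0. \tag{5}$$

Here the weights are

$$\text{(a)}\quad\lambda(\phi)=[\phi(x)\in V(G)]-[\phi(x)\in V(G')],\qquad \text{(b)}\quad\lambda(\phi)=[\phi(x)=u]-[\phi(x)=u'].$$

In case (c), fix a second node $y\ne x$ of $J$, of depth $\ell\ge1$. The operator $\sigma_u^+\sigma_v^-$ moves a walker from $v$ to $u\neq v$. On a path state, the result survives $\Pi$ only if $u$ is the other end of the path. Hence

$$R_\ell\,\Pi\,\sigma_u^+\sigma_v^-|P\rangle=[(v_0,v_\ell)=(u,v)]\,|P\rangle .$$

Include $R_\ell\Pi O$ as a further factor of $B_y$. Then $O$ occurs exactly once in $Q_x$, and the proof of the claim applies with this additional scalar weight. Summing $\langle\mathbf 0|\alpha^-Q_x\alpha^+|\mathbf 0\rangle$ over $\mathcal T$ again gives (5), now with

$$\lambda(\phi)=[(\phi(x),\phi(y))=(u,v)]-[(\phi(x),\phi(y))=(u',v')].$$

#### A.2.7 From counts to an isomorphism

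We finish with the triangularity argument of Lovász (1967). Admissible maps correspond bijectively to pairs consisting of:

- a partition $\rho$ of $V(J)$ in which no block contains both a node and a proper ancestor of it;
- an injective homomorphism $J/\rho\to K$.

After parallel edges are merged, $J/\rho$ is a connected simple graph with at most $m$ edges. In case (c), $x$ and $y$ remain distinct in it, because $x$ is an ancestor of $y$. Unless $\rho$ is discrete, $J/\rho$ has fewer nodes than $J$. Induction on $|V(J)|$ therefore turns (5) into

$$\sum_{\phi:J\to K\text{ injective homomorphism}}\lambda(\phi)=0 .$$

Take $J=G$, with $x=u$ in case (b) and $(x,y)=(u,v)$ in case (c). The inclusion of $G$ in $K$ contributes $+1$, so some map contributes $-1$. As $G$ is connected, that map is an injective homomorphism $G\to G'$ with the prescribed images. By symmetry, $G'$ also embeds in $G$. The two graphs thus have equally many nodes and edges, and the map is an isomorphism. ∎

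### A.3 Proof of Corollary 4.2

The graph $G^+$ is connected and has minimum degree at least three. It has at most $n+3$ nodes and $m+3n+3$ edges. Apply Theorem 4.1, with $r\le n+3$, to the finitely many pairs of such graphs.

An isomorphism $G\to G'$ clearly extends to the virtual nodes. Conversely, an isomorphism $\phi:G^+\to G'^+$ sends the three virtual nodes to dominating nodes, and every permutation of the dominating nodes is an automorphism. Compose $\phi$ with a permutation that moves these three images onto the virtual nodes of $G'^+$ and fixes everything outside the two triples. The prescribed images $u',v'$ lie in neither triple. The composition therefore restricts to the required isomorphism $G\to G'$. ∎

### A.4 Proof of Proposition 4.3

Work on the disjoint union of $\widehat G$ and $\widehat{G'}$. Let $\mathcal Q$ be the unital algebra generated by $\sum_aX_a$ and $C$, and put $O=C_{\widehat G}-C_{\widehat{G'}}$. Apply Lemma A.1 for every $p$, with $H=-\sum_a X_a$ and $M=C$. It gives $\langle+|AOB|+\rangle=0$ for all $A,B\in\mathcal Q$.

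We split the mixer by degree parity, a device also used by Mao et al. (2025). Suppose that $C'\in\mathcal Q$ is the $ZZ$ Hamiltonian of a subgraph. Then $e^{i\pi C'/2}$ is proportional to the product of $Z_a$ over the qubits of odd degree in that subgraph. Conjugating $\sum_a X_a$ by it shows that the sum of $X_a$ over those qubits lies in $\mathcal Q$.

In the whole graph, node qubits have degree $d+1$, edge qubits have degree 3, and the apices have degree $n+nd/2$. Only the edge qubits have odd degree, so $X_E=\sum_eX_e\in\mathcal Q$. Hence $\mathcal Q$ contains

$$C-\tfrac14[X_E,[X_E,C]],$$

which is the apex–node part of $C$. In this part only the node qubits have odd degree, so $X_V=\sum_vX_v\in\mathcal Q$. A double commutator with $X_V$ then separates the node–edge part from the apex–edge part.

Conjugate by CNOT gates from each apex to all its neighbors. This fixes $|+\cdots+\rangle$, $X_V$ and $X_E$. It turns the three parts of $C$ into

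$$\sum_vZ_v,\qquad\sum_{v\in e}Z_vZ_e,\qquad\sum_eZ_e .$$

These five operators act only on $S(G)\sqcup S(G')$. The algebra they generate contains $U$, $D$, $N$ and a rotation taking $|+\cdots+\rangle$ to $|\mathbf 0\rangle$ on those qubits. By regularity, it also contains $I$. So (3) holds for the conjugated $O$, with no bound on the cost.

The conjugated $O$ multiplies $|w,\emptyset\rangle$ by $-2(d+1)$ if $w\in V(G)$, and by $2(d+1)$ if $w\in V(G')$. This is a nonzero multiple of the weight in case (a), so Secs. A.2.2–A.2.7 give $G\cong G'$. ∎

### A.5 Proof of Theorem 4.4

We adapt the parity construction of Cai et al. (1992). The first layer breaks its symmetry, much as random node features do, and the second reads the parity as a phase.

#### A.5.1 The graphs

Take a connected cubic graph $B$ on $h=O(k)$ nodes such that deleting at most $2k+2$ nodes always leaves a component with more than $h/2$ nodes. Cubic expanders have this property. Fix an integer $\tau\ge1$ and put $L=8^\tau$.

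For each edge $e$ of $B$, take variables $y_{e,j},y'_{e,j}\in\{\pm1\}$ for $1\le j\le\tau$. For edges $e$ and nodes $a$ of $B$, define

$$s_e=\sum_{j=1}^\tau\frac{y_{e,j}-y'_{e,j}}2\prod_{l<j}\frac{1+y_{e,l}y'_{e,l}}2,\qquad S_a=\prod_{e\ni a}s_e .$$

Thus $s_e$ equals $y_{e,j}$ at the first $j$ with $y_{e,j}\neq y'_{e,j}$, and equals 0 if there is no such $j$. The multilinear polynomial $LS_a$ has integer coefficients and fewer than $8L$ monomials.

For signs $\eta\in\{\pm1\}^{V(B)}$, the graph $G_\eta$ has a hub $o$, one node per variable, and the following *check* nodes.

- There are $L$ checks adjacent only to $o$.
- For each $a$ and each monomial of $\eta_aLS_a$ with coefficient $\gamma$, there are $(\gamma\bmod4L)$ checks *at* $a$. Each is adjacent to $o$ and to the variables of the monomial.

The graph has $O(hL^2)$ nodes. The hub is the unique node of maximum degree, because each variable misses at least $L$ checks and each check has degree at most $6\tau+1<L$.

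Let $\kappa$ be the number of checks. Let $f(y)$ be the sum, over all checks, of the product of the adjacent variables. Then

$$f(y)\equiv L\Bigl(1+\sum_a\eta_aS_a(y)\Bigr),\qquad \kappa=f(1,\dots,1)\equiv L\pmod{4L}. \tag{6}$$

#### A.5.2 Computation of the occupation

Choose $\theta_0=\theta_1=\theta_2=\pi/4$, $t_1=\pi$ and $t_2=t=\pi/L$. The one-qubit rotation $R=e^{-i\pi Y/4}$ satisfies

$$R|0\rangle=|+\rangle,\quad R|1\rangle=-|-\rangle,\quad R|+\rangle=|1\rangle,\quad R|-\rangle=|0\rangle .$$

Fix bit values $x$ for the hub and the variable qubits. After the first Ising evolution, a check is in the state $|-\rangle$ if its neighbors have even parity, and in $|+\rangle$ otherwise. The next rotation writes that parity into the check. The state is then a uniform superposition, up to signs, of the vectors $\bigl(\bigotimes_a R|x_a\rangle\bigr)\otimes|\text{parities of }x\rangle$.

Since $R^\dagger\hat nR=(1+X)/2$, the final occupation of $o$ is $\frac12$ plus the real part of the expectation, in this state, of

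$$e^{itH}\sigma_o^+e^{-itH}=\sigma_o^+\exp\Bigl(it\Bigl(1+\sum_{b\text{ check}}\hat n_b\Bigr)\Bigr).$$

Cross terms between different $x$ vanish. If a variable bit differs, the two vectors are orthogonal on that qubit. If only the hub bit differs, their check strings differ.

Put $y=(-1)^x$ on the variables. For $x_o=0$, there are $(\kappa-f(y))/2$ excited checks and $\sigma_o^+$ contributes $\frac12$. For $x_o=1$, there are $(\kappa+f(y))/2$ excited checks and $\sigma_o^+$ contributes $-\frac12$. Averaging over uniform $y$ and using (6),

$$\begin{aligned}\langle\hat n_o\rangle&=\frac12+\frac12\sin\Bigl(t+\frac{t\kappa}2\Bigr)\,\mathbb E\sin\frac{tf(y)}2\\&=\frac12+\frac12\cos\frac\pi L\;\operatorname{Re}\,\mathbb E\prod_ae^{i\pi\eta_aS_a/2}.\end{aligned}$$

Call $a$ *active* if $S_a\ne0$. Its factor in the product is then $i\eta_aS_a$, and otherwise it is 1. Given which $s_e$ are nonzero, their signs are independent and uniform. So the conditional expectation vanishes if some edge joins an active node to an inactive one. Since $B$ is connected,

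$$\mathbb E\prod_ae^{i\pi\eta_aS_a/2}=\Pr[\text{no node is active}]+(-1)^{h/2}(1-2^{-\tau})^{3h/2}\prod_a\eta_a .$$

Let $G_0$ have all signs positive, and let $G_1$ have exactly one negative sign. Their hub occupations differ by exactly

$$\cos(\pi/L)\,(1-2^{-\tau})^{3h/2}.$$

For $\tau=1$ this is nonzero, and the graphs have $O(k)$ nodes. For $\tau=\lceil\log_2(3h/\varepsilon)\rceil$, both factors are at least $1-\varepsilon/2$, and the graphs have $O(k^7\varepsilon^{-6})$ nodes. Two numbers in $[0,1]$ that differ by at least $1-\varepsilon$ satisfy the stated bounds.

#### A.5.3 WL equivalence

Two graphs are $k$-WL-equivalent if Duplicator wins the bijective game with $k+1$ pebbles (Cai et al., 1992; Hella, 1996). In each round, Spoiler lifts a pebble pair, Duplicator gives a bijection, and Spoiler places the pair on a node and its image. Duplicator must keep the pebbled map a partial isomorphism.

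For $A\subseteq E(B)$, let $\pi_A$ exchange $y_{e,j}$ and $y'_{e,j}$ for all $e\in A$ and all $j$. This negates $s_e$ for each $e\in A$. Extend $\pi_A$ to checks by sending the $i$th copy of a monomial at $a$ to the $i$th copy of its image. The result is an isomorphism from $G_0$ to the graph with signs $(-1)^{\deg_A(a)}$. Call $a$ a *defect* of $A$ if this sign differs from its sign in $G_1$. Away from the checks at defects, $\pi_A$ is a partial isomorphism $G_0\to G_1$.

A pebble on a check at $a$ *blocks* $a$, and a pebble on a variable of $e$ blocks both ends of $e$. At most $2k+2$ nodes of $B$ are blocked. Duplicator maintains a set $A$ such that $\pi_A$ matches the pebbles and has a single defect, lying in the large component of the unblocked nodes. Initially $A=\emptyset$. Lifting a pebble preserves this property.

Duplicator fixes the hub and its $L$ pendant checks, and builds the rest of the bijection one fiber at a time. A fiber is the set of checks at one node of $B$, or the set of variables of one edge. For a given fiber, consider the large component that would remain if the fiber were pebbled too. It meets the present large component, so a path through presently unblocked nodes leads from the defect into it.

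Let $A'$ be the symmetric difference of $A$ and this path. The only defect of $A'$ is the end of the path. The map $\pi_{A'}$ agrees with $\pi_A$ on the pebbled nodes and is a bijection on the fiber. Duplicator uses $\pi_{A'}$ on that fiber, and continues with $A'$ if Spoiler plays there. The property is preserved, so Duplicator wins. ∎

### A.6 Proof of Proposition 4.5

The terms of $H$ commute, and the mixer acts on each qubit separately. When an observable is conjugated through a layer, all gates that do not touch its support therefore cancel. Its expectation after $p$ layers depends only on the rooted subgraph formed by its support and the edges having an endpoint at distance less than $p$ from that support.

(i) For $p=1$ and support $\{u,v\}$, this subgraph is determined by the two degrees, the number of common neighbors, and whether $u\sim v$. The 2-WL color of $(u,v)$ determines all of these.

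(ii) Take $\ell>4p$, and compare the cycle $C_{2\ell}$ with two disjoint copies of $C_\ell$. In both graphs, the features of a pair are the same function of its distance, and this function is constant beyond distance $2p$. Every node of either graph thus sees the same multiset of pair features, and refinement never splits a color. On the other hand, 2-WL detects connectivity.

(iii) Following Szegedy (2019), take the prism and the Möbius ladder on $n=2\ell$ nodes. They are cubic, and exactly one of them is bipartite. For $p<\ell$, the relevant neighborhoods in both subdivisions agree with those of the subdivided infinite ladder. Each subdivision has $2\ell$ node qubits, $2\ell$ rail qubits and $\ell$ rung qubits, so the total occupations are equal for all parameters. ∎
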